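# Occupation-Measure Weighting for Dictionary-Independent Stabilizability of Koopman–Galerkin Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** Output-feedback synthesis requires a Koopman–Galerkin model to be stabilizable and detectable. We ask whether the weight defining the projection can secure these properties for all dictionaries at once. We consider a $C^1$ plant with a second-order actuator, a compact region that is convex in the input rate, and observables that vanish at the equilibrium. Weights have finite second moment but may have infinite mass.

For diffuse weights, which include densities that are locally bounded off the equilibrium, every Galerkin model is stabilizable if and only if the weight satisfies a measure form of Rantzer's density inequality. Otherwise, any dictionary can be made unstabilizable by adding one observable. Some weight, not necessarily diffuse, satisfies the inequality exactly when a dense set of state–input pairs has finite-energy trajectories in the region. Both equivalences hold at every prescribed decay rate. No bounded density qualifies, whatever the plant.

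Suppose next that the linearization is stabilizable and detectable, and that a dense set of states can be steered toward the equilibrium through the interior of the region. We then construct a weight for which one linear output-feedback controller stabilizes every state-retaining Galerkin model, with constants independent of the dictionary. A cart–pendulum illustrates the obstruction and its removal.

**Index Terms—** Density functions, detectability, Galerkin approximation, Koopman theory, occupation measures, output feedback, stabilizability.

## I. Introduction

Projection is a standard way to obtain a finite model for control design. Model reduction in fluid mechanics gave an early warning that projecting a stable system can produce an unstable one. An effective remedy there was to change the inner product [1]. We study the corresponding possibility for lifted models with inputs.

Koopman–Galerkin models project the derivatives of chosen observables onto their span in a space $L^2(\mu)$ [2], [3]. Augmenting the plant with its actuator makes the lifted input matrix constant [4]. Kürkçü, Phan, Zecevic, and Khanbaghi [5] combine these ideas with residual bounds and $\mathcal H_\infty$ output feedback. Their construction allows any finite weight $\mu$ of full support. They assume stabilizability and detectability at the selected order, and leave open which conditions on the lifting preserve them.

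We place the conditions on the weight. *Which weights make the Galerkin model stabilizable for every dictionary, and which plants have such a weight?* The answer rests on the fact that a weight contains a feedback law, namely the conditional mean of the input rate given the state and the input.

In the setting of Section II, we prove four results.

(i) A diffuse weight makes every Galerkin pair stabilizable at rate $\alpha$ if and only if it satisfies a density inequality for that feedback law. If the inequality fails, a single observable added to any given dictionary produces an offending uncontrollable mode.

(ii) Some weight satisfies the inequality if and only if a dense set of state–input pairs has trajectories in the region with finite $e^{2\alpha t}$-weighted energy.

(iii) Bounded densities always fail at rate zero. On a region that is not controlled invariant, every diffuse weight admits arbitrarily unstable uncontrollable modes. If the weight has full support and its mean flow is $C^1$ and leaves the region, a normalized closed-loop gain diverges along every nested $C^1$-dense family of dictionaries.

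(iv) For occupation weights, an $\mathcal H_\infty$ test of fixed order certifies one controller for all enlargements of a dictionary. Under an interior steering condition, any controller that stabilizes the linearization passes this test for a suitable weight. That weight can be finite when the linearization is controllable.

*Relation to prior work.* Stability or stabilizability can be imposed on a learned Koopman model through constraints or parameterizations [6], [7]. Our models remain unconstrained orthogonal projections. For autonomous systems, weighted spaces in which the Koopman semigroup decays appear in [8], [9]. The work [10] constructs dictionaries that produce eigenvalues of growing real part, and obtains uniform bounds under quasi-contractivity.

Sufficiency in (i) uses the classical fact that compressions inherit dissipativity. The converse adapts a device from spectral pollution, in which an appended orthogonal vector creates an eigenvalue [11]. Here that eigenvalue must also be uncontrollable.

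The density inequality is due to Rantzer [12], and Lyapunov measures were developed in [13]. The proof of (ii) follows the duality between occupation measures and value functions [14], [15]. Lemma IV.2 is a controlled analogue of the stability of autocorrelation-based linear prediction [16]. The constant $\beta$ in Section IV is related to the residual input covariance of [17]. To our knowledge, the characterization of dictionary-independent stabilizability and the common controller in (iv) are new.

Section II fixes the setting, and Section III characterizes the weights. Section IV treats output feedback. Section V revisits the example of [5], and Section VI discusses limitations.

## II. Preliminaries

Consider the plant and actuator

$$
\dot x=f(x,u),\quad y=h(x),\qquad \dot u=v,\quad \dot v=A_uu+A_vv+B_vu_a, \tag{1}
$$

where $x\in\mathbb R^n$, $u,v,u_a\in\mathbb R^m$, and $B_v$ is invertible. This includes the second-order actuator used in [5]. The maps $f,h$ are $C^1$ and vanish at the origin. Only their values near the operating region matter, so we take $f$ and $Df$ to be bounded.

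Put $z=\operatorname{col}(x,u)\in\mathbb R^{n_z}$, where $n_z=n+m\ge2$, and $\xi=\operatorname{col}(z,v)$. Then

$$
\dot z=F(z,v):=\operatorname{col}(f(x,u),v),\qquad \dot\xi=\mathcal F(\xi)+B_\xi u_a, \tag{2}
$$

with $B_\xi=\operatorname{col}(0,B_v)$. The nominal Lie derivative is $Lw=Dw\,\mathcal F$. We write $\mathbb B_r(z)$ for an open ball and $c$ for positive constants that may change from line to line.

**Assumption II.1.** The region $\Omega\subset\mathbb R^{n_z+m}$ is compact, equals the closure of its interior, and has the origin as an interior point. Each section $\Omega_z=\{v:(z,v)\in\Omega\}$ is convex.

This assumption holds throughout. The projection $\mathcal Z$ of $\Omega$ onto the $z$ coordinates is also the closure of its interior.

**Definition II.2.** A *weight* is a positive Borel measure $\mu$ on $\Omega\setminus\{0\}$ with $\int|\xi|^2d\mu<\infty$ whose $z$-marginal $\mu_z$ charges every open set meeting $\mathcal Z$. It is *full* if $\mu$ charges every open set meeting $\Omega$. It is *diffuse* if

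$$
\liminf_{r\downarrow0}\ \mu_z(\mathbb B_r(z))/r=0\qquad\text{for all }z\ne0 .
$$

The measures allowed in [5] are the finite full weights. Since $n_z\ge2$, a weight whose density is locally bounded on $\Omega\setminus\{0\}$ is diffuse. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, applied to functions, refer to $L^2(\mu)$.

**Definition II.3.** A *lift* is a function $g\in C^1(\mathbb R^{n_z})$ with $g(0)=0$. Lifts that agree on $\mathcal Z$ are identified. A *dictionary* is a finite-dimensional space $V$ of lifts containing $u_1,\dots,u_m$. It *retains the state* if it also contains $x_1,\dots,x_n$.

The condition $g(0)=0$ excludes constants, which always give an uncontrollable zero eigenvalue. Every lift satisfies $|g|+|Lg|\le c|\xi|$ on $\Omega$, and every nonzero lift has positive norm.

The Galerkin space of [5] is $W=V\oplus\operatorname{span}\{v_1,\dots,v_m\}$. Given a basis $\Phi$ of $V$, set $Z=\operatorname{col}(\Phi,v)$ and

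$$
R=\int ZZ^\top d\mu,\qquad Q=\int(LZ)Z^\top d\mu,\qquad B=\operatorname{col}(0,B_v).
$$

Along solutions of (2), $\dot Z=LZ+Bu_a$. A *Galerkin pair* is a pair $(A,B)$ with

$$
AR=Q. \tag{3}
$$

Equation (3) is solvable because $\ker R\subset\ker Q$. For a full weight, $R\succ0$, and $A=QR^{-1}$ is the Galerkin matrix of [5] up to a change of basis.

An eigenvalue $\lambda$ is *uncontrollable* if $a^*A=\lambda a^*$ and $a^*B=0$ for some $a\ne0$. For $\alpha\in\mathbb R$, the pair is *$\alpha$-stabilizable* if every such eigenvalue has $\operatorname{Re}\lambda<-\alpha$. By the Hautus test, $\alpha=0$ gives ordinary stabilizability [18].

## III. Stabilizability of Galerkin liftings for all dictionaries

Let $\mathcal T=C_c^1(\mathbb R^{n_z}\setminus\{0\})$, and define

$$
\sigma_\alpha(\varphi)=-\int(L\varphi+2\alpha\varphi)\,d\mu,\qquad\varphi\in\mathcal T. \tag{4}
$$

We write $\sigma_\alpha\ge0$ if $\sigma_\alpha(\varphi)\ge0$ whenever $\varphi\ge0$. In that case, $\sigma_\alpha$ is a Radon measure on $\mathbb R^{n_z}\setminus\{0\}$ carried by $\mathcal Z$.

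**Definition III.1.** A weight is *$\alpha$-transient* if $\sigma_\alpha\ge0$ and this measure charges every open set meeting $\mathcal Z$.

To interpret the definition, let $\bar v(z)$ be the conditional mean of $v$ given $z$. As a distribution off the origin,

$$
\sigma_\alpha=\operatorname{div}\big(F(z,\bar v(z))\,\mu_z\big)-2\alpha\mu_z .
$$

Thus $0$-transience is a measure form of Rantzer's inequality for the feedback $\dot u=\bar v(z)$.

For a lift $g$, put $\mathcal D_\alpha(g)=-2\langle Lg,g\rangle-2\alpha\|g\|^2$. If $g\in\mathcal T$, then $\mathcal D_\alpha(g)=\sigma_\alpha(g^2)$.

**Lemma III.2.** *If $\sigma_\alpha\ge0$, then $\mathcal D_\alpha(g)=\int g^2d\sigma_\alpha$ for every lift $g$.*

*Proof.* We may take $g$ compactly supported. Let $\vartheta_r(z)=\vartheta(|z|/r)$, where $\vartheta$ is smooth, nondecreasing, zero on $[0,1]$, and one on $[2,\infty)$. Then

$$
\int\vartheta_rg^2d\sigma_\alpha=-\int\vartheta_r(2gLg+2\alpha g^2)\,d\mu-\int g^2L\vartheta_r\,d\mu .
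$$

The last integrand is bounded in modulus by $c|\xi|^2\mathbf 1_{\{0<|z|\le2r\}}$. Let $r\downarrow0$, using monotone convergence on the left and dominated convergence on the right. ∎

**Theorem III.3.** *Fix a weight $\mu$, a number $\alpha\in\mathbb R$, and any dictionary $V_0$. Consider the following statements.*

*(a) The weight is $\alpha$-transient.*

*(b) Every Galerkin pair of every dictionary is $\alpha$-stabilizable.*

*(c) For every lift $g$, every Galerkin pair of $V_0+\operatorname{span}\{g\}$ is $\alpha$-stabilizable.*

*Then (a)⇒(b)⇒(c). If $\mu$ is diffuse, the three statements are equivalent. If $\mu$ is diffuse and $\sigma_\alpha\ge0$ fails, then (c) fails for a polynomial $g$, with a real uncontrollable eigenvalue greater than $-\alpha$.*

*Proof.* Assume (a), and let $a^*A=\lambda a^*$ and $a^*B=0$ with $a\ne0$. Since $B_v$ is invertible, $g=a^*Z$ is a nonzero complex combination of lifts. By (3),

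$$
\int(Lg)\bar g\,d\mu=a^*ARa=\lambda\|g\|^2 .
$$

Take real parts and apply Lemma III.2 to $\operatorname{Re}g$ and $\operatorname{Im}g$. This gives

$$
-2(\operatorname{Re}\lambda+\alpha)\|g\|^2=\int|g|^2d\sigma_\alpha>0,
$$

which proves (b). Clearly (b) implies (c).

Now let $\mu$ be diffuse and suppose (a) fails. Let $W_0$ be the Galerkin space of $V_0$, and put $k=2\dim W_0$.

*Step 1: creating an uncontrollable mode.* Every space of lifts of dimension $k+1$ contains some $g\ne0$ such that

$$
\langle g,w\rangle=\langle Lg,w\rangle=0\qquad\text{for all }w\in W_0. \tag{5}
$$

Set

$$
\lambda=\frac{\langle Lg,g\rangle}{\|g\|^2}=-\alpha-\frac{\mathcal D_\alpha(g)}{2\|g\|^2}. \tag{6}
$$

Then $Lg-\lambda g$ is orthogonal to $W_0\oplus\operatorname{span}\{g\}$. Append $g$ to a basis of $V_0$. The corresponding row of (3) is solved by the row with diagonal entry $\lambda$ and zeros elsewhere, and the same row of $B$ is zero. Hence $\lambda$ is uncontrollable. It therefore suffices to find a space of dimension $k+1$ on which $\mathcal D_\alpha\le0$.

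*Step 2: localization.* Call $z\ne0$ a *leak point* if each of its neighborhoods contains the support of some $g\in\mathcal T$ with $\mathcal D_\alpha(g)<0$. We claim that $\sigma_\alpha\ge0$ if there are only finitely many leak points $z_i$.

Any other nonzero point has an open neighborhood $O\not\ni0$ such that $\mathcal D_\alpha\ge0$ on $C_c^1(O)$. Given $0\le\varphi\in C_c^1(O)$, choose $\psi\in C_c^\infty(O)$ equal to one on $\operatorname{supp}\varphi$. For $g=\psi\sqrt{\varphi+\varepsilon}$, we have $g^2=\varphi+\varepsilon\psi^2$. Letting $\varepsilon\downarrow0$ gives $\sigma_\alpha(\varphi)\ge0$. A partition of unity extends this inequality to every nonnegative $\varphi\in\mathcal T$ whose support avoids the points $z_i$.

For general $0\le\varphi\in\mathcal T$, choose cutoffs $0\le\psi_i\le1$ supported in disjoint balls $\mathbb B_{r_i}(z_i)$, equal to one near $z_i$, with $|D\psi_i|\le c/r_i$. Then

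$$
\sigma_\alpha(\varphi)\ge\sum_i\sigma_\alpha(\varphi\psi_i)\ge-c\sum_i\mu_z(\mathbb B_{r_i}(z_i))/r_i .
$$

Since $\mu$ is diffuse, the right side tends to zero along suitable radii. This proves the claim.

*Step 3: the two ways in which (a) can fail.* Suppose $\sigma_\alpha\ge0$ fails. By Step 2, there are infinitely many leak points. Choose $k+1$ functions in $\mathcal T$ with disjoint supports and $\mathcal D_\alpha<0$. The form $\mathcal D_\alpha$ is negative definite on their span.

This form is continuous in the $C^1$ norm of a ball containing $\mathcal Z$. Polynomials vanishing at zero are dense among lifts in that norm. Hence $\mathcal D_\alpha$ is also negative definite on a polynomial space of dimension $k+1$, and Step 1 gives $\lambda>-\alpha$.

Otherwise, $\sigma_\alpha\ge0$ vanishes on an open set meeting $\mathcal Z$. That set contains a ball in $\operatorname{int}\mathcal Z\setminus\{0\}$. The form $\mathcal D_\alpha$ vanishes on the infinite-dimensional space of lifts supported in this ball, and Step 1 gives $\lambda=-\alpha$. ∎

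The most common choice of weight is excluded at once.

**Corollary III.4.** *If $\mu$ has a bounded Lebesgue density, then every dictionary has an extension by one lift with an unstabilizable Galerkin pair.*

*Proof.* The weight is diffuse. If $\sigma_0\ge0$, the cutoffs of Lemma III.2, truncated outside $\mathcal Z$, satisfy

$$
\int\vartheta_r\,d\sigma_0=-\int L\vartheta_r\,d\mu=O(r^{n_z-1}).
$$

Thus $\sigma_0=0$. The weight is therefore not $0$-transient, and Theorem III.3 applies. ∎

We next determine which plants have transient weights. Call $\xi(\cdot)=(z(\cdot),v(\cdot))$ *admissible* if $v$ is measurable, $\dot z=F(z,v)$, and $\xi(t)\in\Omega$ for almost every $t\ge0$. Define

$$
J_\alpha(z_0)=\inf\Big\{\int_0^\infty e^{2\alpha t}|\xi(t)|^2dt:\ \xi\text{ admissible},\ z(0)=z_0\Big\},
$$

with $\inf\varnothing=\infty$. For $\alpha\ge0$, a trajectory of finite cost has $z(t)\to0$, because $\dot z$ is bounded.

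**Theorem III.5.** *For every $\alpha\in\mathbb R$, an $\alpha$-transient weight exists if and only if $J_\alpha$ is finite on a dense subset of $\mathcal Z$. Every such weight satisfies*

$$
\int J_\alpha\,d\sigma_\alpha\le\int|\xi|^2d\mu. \tag{7}
$$

*Proof.* Suppose nonzero points $z_j$, dense in $\mathcal Z$, start admissible trajectories $\xi_j$ of finite costs $I_j$. Choose $c_j>0$ with $\sum_jc_j(1+I_j)<\infty$, and set

$$
\mu=\sum_jc_j\int_0^\infty e^{2\alpha t}\,\mathbf 1_{\{\xi_j(t)\ne0\}}\,\delta_{\xi_j(t)}\,dt .
$$

This is a weight. For $\varphi\in\mathcal T$, the derivative of $e^{2\alpha t}\varphi$ along $\xi_j$ is $e^{2\alpha t}(L\varphi+2\alpha\varphi)$. The function and its derivative are both bounded by $ce^{2\alpha t}|\xi_j|^2$, so the function tends to zero. Integration gives $\sigma_\alpha=\sum_jc_j\delta_{z_j}$. Hence $\mu$ is $\alpha$-transient.

Inequality (7) is proved in Appendix A. It shows that $J_\alpha$ is finite $\sigma_\alpha$-almost everywhere, and hence on a dense set. ∎

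**Corollary III.6.** *Suppose some point of $\mathcal Z$ starts no admissible trajectory. For every diffuse weight, every dictionary, and every $\lambda_0\in\mathbb R$, one added polynomial lift produces a real uncontrollable eigenvalue greater than $\lambda_0$.*

*Proof.* The initial points of admissible trajectories form a closed set, by the compactness argument in Appendix A. This set is therefore not dense in $\mathcal Z$, and no weight is transient at any rate. If $\sigma_\alpha\ge0$ held for some $\alpha$, then $\sigma_{\alpha-1}=\sigma_\alpha+2\mu_z$ would make $\mu$ transient at rate $\alpha-1$. Now apply the last assertion of Theorem III.3 with $\alpha=-\lambda_0$. ∎

These modes come from specially chosen lifts. The next result shows that ordinary dictionaries, such as polynomials of increasing degree, are affected as well.

For a full weight, let $T(s)$ be the closed-loop transfer matrix from $w$ to $\zeta$ in $\dot\zeta=A\zeta+Bu_a+w$. Define

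$$
\Gamma(V)=\inf\|R^{-1/2}TR^{1/2}\|_\infty ,
$$

where the infimum is over internally stabilizing linear controllers that may measure all of $\zeta$. This number does not depend on the basis of $V$.

**Proposition III.7.** *Let $\mu$ be full. Let $\eta$ denote either $z$ or $x$, with $\dim\eta\ge2$, and let $\mathcal Y$ be the projection of $\Omega$ onto $\eta$. Suppose the conditional mean of $L\eta$ given $\eta$ agrees off the origin with a $C^1$ vector field $\bar F$. Suppose also that an orbit segment of $\bar F$ avoids the origin, starts in $\operatorname{int}\mathcal Y$, and ends outside $\mathcal Y$.*

*Let $V_N=\operatorname{span}\{u_1,\dots,u_m\}+\Sigma_N$, where $\Sigma_N$ are nested finite-dimensional spaces of lifts depending only on $\eta$. If their union is dense among such lifts in the $C^1$ norm of a ball containing $\mathcal Y$, then $\Gamma(V_N)\to\infty$.*

Appendix B contains the proof.

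## IV. Output-feedback synthesis with dictionary-independent bounds

### A. Occupation weights and a fixed-order test

**Definition IV.1.** Let $\alpha>0$. Consider a measurable family $(\xi^\omega,u_a^\omega)$ of solutions of (2) that remain in $\Omega$, and a finite measure $\pi$ on the index set, such that

$$
\iint_0^\infty e^{2\alpha t}\big(|\xi^\omega|^2+|u_a^\omega|^2\big)\,dt\,d\pi<\infty. \tag{8}
$$

Let $\hat\mu$ be the image of $e^{2\alpha t}dt\,d\pi$ under $(t,\omega)\mapsto(\xi^\omega(t),u_a^\omega(t))$, restricted to $\xi\ne0$. If its $\xi$-marginal $\mu$ is a full weight, we call $\mu$ an *occupation weight of rate $\alpha$*. We denote by $\bar u_a(\xi)\in L^2(\mu)^m$ the conditional mean of $u_a$ given $\xi$.

**Lemma IV.2.** *For an occupation weight and any dictionary, $K=\big(\int\bar u_aZ^\top d\mu\big)R^{-1}$ satisfies*

$$
(A+BK)R+R(A+BK)^\top+2\alpha R\preceq0. \tag{9}
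$$

*Proof.* By (8), $e^{2\alpha t}ZZ^\top$ and its derivative are integrable along almost every trajectory. The former therefore tends to zero. Integrate the derivative over $t$ and $\omega$, using $\dot Z=LZ+Bu_a$. The left side of (9) equals $-\int(ZZ^\top)(\xi^\omega(0))\,d\pi$. ∎

With the readout $C=\big(\int hZ^\top d\mu\big)R^{-1}$ of [5], consider the loop

$$
\dot\zeta=A\zeta+Bu_a+w_1,\qquad u_a=\mathcal K(s)\,(C\zeta+w_2). \tag{10}
$$

Here $\mathcal K$ is a finite-dimensional proper controller with state $x_K$. Put $X=\operatorname{col}(R^{-1/2}\zeta,x_K)$ and $\tilde w=\operatorname{col}(R^{-1/2}w_1,w_2)$. We seek constants $c,\kappa>0$, independent of the dictionary, such that

$$
|X(t)|\le ce^{-\kappa t}|X(0)|+c\int_0^te^{-\kappa(t-s)}|\tilde w(s)|\,ds. \tag{11}
$$

Define

$$
\beta=\sup\Big\{\frac{|B_v^\top a|}{\|a^\top v+g\|}:\ a\in\mathbb R^m\setminus\{0\},\ g\text{ a lift}\Big\}.
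$$

Since $|R^{1/2}b|=\|b^\top Z\|$ for all $b$, every dictionary satisfies $\|R^{-1/2}B\|\le\beta$.

Fix a core dictionary $V_0$, with vector of observables $Z_0$ and input matrix $B_0$. Choose any matrices $A_0,C_0,K_0$, for instance those given by projection. Set

$$
e=\operatorname{col}(LZ_0-A_0Z_0,\ h-C_0Z_0,\ \bar u_a-K_0Z_0),\qquad S=\int ee^\top d\mu .
$$

The test uses the following plant, with exogenous input $\theta$ and performance output $q$:

$$
\begin{aligned}
\dot\zeta_0&=A_0\zeta_0+B_0u_a+d_1, & y&=C_0\zeta_0+d_2,\\
q&=u_a-K_0\zeta_0-d_3, & \operatorname{col}(d_1,d_2,d_3)&=S^{1/2}\theta .
\end{aligned}\tag{12}
$$

**Proposition IV.3.** *Let $\mu$ be an occupation weight of rate $\alpha$ with $\beta<\infty$. Suppose $u_a=\mathcal Ky$ internally stabilizes (12) and*

$$
\|T_{q\theta}\|_\infty<\alpha/\beta. \tag{13}
$$

*Then (11) holds, with common constants, for all dictionaries $V\supset V_0$.*

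*Proof.* First let $w_1=0$ and $w_2=0$. Write $Z_0=HZ$, so that $HB=B_0$. Along (10), put $\zeta_0=H\zeta$ and $\phi=Z^\top R^{-1}\zeta\in W$. Then $\|\phi\|=|R^{-1/2}\zeta|$ and $\zeta_0=\int Z_0\phi\,d\mu$. Moreover,

$$
\int e\phi\,d\mu=\operatorname{col}(HA\zeta-A_0\zeta_0,\ C\zeta-C_0\zeta_0,\ K\zeta-K_0\zeta_0).
$$

The Cauchy–Schwarz inequality gives $|b^\top\int e\phi\,d\mu|\le|S^{1/2}b|\,\|\phi\|$ for all $b$. Hence this vector equals $S^{1/2}\theta$ for some $\theta$ with $|\theta|\le\|\phi\|$. It follows that $\chi=\operatorname{col}(\zeta_0,x_K)$ solves the closed loop of (12), with $q=u_a-K\zeta$.

Choose $\gamma$ with $\|T_{q\theta}\|_\infty<\gamma<\alpha/\beta$. The strict bounded-real lemma, in the form proved in [5, Sec. IV-B], gives $P\succ0$ and $\varepsilon>0$ such that

$$
\tfrac{d}{dt}\chi^\top P\chi\le-\varepsilon|\chi|^2-|q|^2+\gamma^2|\theta|^2 .
$$

These depend only on (12), $\mathcal K$, and $\gamma$. Since $\dot\zeta=(A+BK)\zeta+Bq$, Lemma IV.2 gives

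$$
\tfrac{d}{dt}\|\phi\|^2\le-2\alpha\|\phi\|^2+2\beta\|\phi\||q|\le-\alpha\|\phi\|^2+\frac{\beta^2}{\alpha}|q|^2 .
$$

Therefore

$$
\frac{d}{dt}\Big(\chi^\top P\chi+\frac{\alpha}{\beta^2}\|\phi\|^2\Big)\le-\varepsilon|\chi|^2-\Big(\frac{\alpha^2}{\beta^2}-\gamma^2\Big)\|\phi\|^2 .
$$

We have $|\zeta_0|\le\|Z_0\|\,\|\phi\|$. Thus the storage function and the negative of the right side are both comparable to $|X|^2$, with constants independent of $V$. This proves uniform exponential decay.

The input $\tilde w$ enters the equation for $X$ through $I$, $R^{-1/2}B\,\mathcal K(\infty)$, and the controller's input matrix. These are bounded independently of $V$, so variation of constants gives (11). ∎

### B. Existence of a common controller

Let $(A_J,B_\xi,C_J)$ be the linearization of (1) at the origin.

**Theorem IV.4.** *Suppose $(A_J,B_\xi,C_J)$ is stabilizable and detectable. Suppose that every state in a dense subset of $\Omega$ can be steered by a locally bounded input into any neighborhood of the origin without leaving $\operatorname{int}\Omega$. Let $\mathcal K$ be any finite-dimensional proper controller that internally stabilizes the linearization.*

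*Then there is a full diffuse weight for which (11) holds, with common constants, for every state-retaining dictionary. If $(A_J,B_\xi)$ is controllable, there is also a full finite weight with this property.*

*Proof.* Choose $K_0$ and $\alpha>0$ such that $A_J+B_\xi K_0+3\alpha I$ is Hurwitz. There is an open ball $\mathcal B$ about the origin from which solutions with $u_a=K_0\xi$ stay in $\operatorname{int}\Omega$ and satisfy

$$
|\xi(t)|\le c_0e^{-2\alpha t}|\xi(0)|. \tag{14}
$$

*Step 1: the weight.* Fix a small $\delta>0$. The *local family* consists of these solutions started in $\{|\xi|<\delta\}$, with $\pi$ equal to $\delta^{-2}$ times the uniform probability measure. By (14), it contributes at most $c_0^2/(2\alpha)$ to $\int|\xi|^2d\mu$.

Choose a dense sequence of steerable states $\xi_j$. An input taking $\xi_j$ into $\mathcal B$ through $\operatorname{int}\Omega$ does the same for a small ball about $\xi_j$. The $j$th *remote family* starts from Lebesgue measure on that ball, applies this input, and then uses $u_a=K_0\xi$.

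For each $r>0$, each family has an occupation density that is bounded on $\{|\xi|\ge r\}$. Indeed, all its trajectories leave that set permanently by a common finite time. Until then, the flow maps are diffeomorphisms with determinants bounded below.

Scale the $j$th remote family by a positive constant small enough that:

- its index measure has mass at most $2^{-j}$;
- its contribution to (8) is at most $\delta2^{-j}$;
- its density is at most $2^{-j}$ on $\{|\xi|\ge1/j\}$.

Together, the families define an occupation weight $\mu$ of rate $\alpha$. It is full. Its density is locally bounded off the origin, so it is also diffuse.

*Step 2: a bound on $\beta$ independent of $\delta$.* For $0\le t\le1$, the local flow maps $\{|\xi|<\delta\}$ onto a set containing

$$
D_\delta=\{|z|\le c_1\delta,\ |v|\le c_1\delta\},
$$

with determinant bounded above. Hence, on $D_\delta$, the weight dominates $c_2\delta^{-2-n_z-m}$ times Lebesgue measure. The functions $a^\top v$ and $g(z)$ are orthogonal for Lebesgue measure on $D_\delta$. Thus

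$$
\|a^\top v+g\|^2\ge c_2\delta^{-2-n_z-m}\int_{D_\delta}(a^\top v)^2d\xi=c_3|a|^2 .
$$

The constants $c_1,c_2,c_3$ do not depend on $\delta$, and $\beta\le\|B_v\|/\sqrt{c_3}$.

*Step 3: the test.* Use the core $Z_0=\xi$, with $A_0=A_J$, $C_0=C_J$, and the matrix $K_0$ above. Jensen's inequality gives

$$
\operatorname{tr}S\le\int\big(|\mathcal F-A_J\xi|^2+|h-C_J\xi|^2+|u_a-K_0\xi|^2\big)\,d\hat\mu .
$$

The remote families contribute $O(\delta)$. On the local family, the last term vanishes, and the others are $o(1)|\xi|^2$ uniformly as $\delta\to0$. Therefore $S\to0$.

The closed-loop map from $\operatorname{col}(d_1,d_2,d_3)$ to $q$ is stable and independent of $\delta$. Hence $\|T_{q\theta}\|_\infty\to0$. By Step 2, condition (13) holds for small $\delta$, and Proposition IV.3 applies.

*Step 4: finite mass.* Suppose $(A_J,B_\xi)$ is controllable. Choose $n_z+m$ continuous inputs on $[0,1]$ whose linearized endpoints from zero form a basis. Apply the implicit function theorem to their linear combinations. For each small $\xi_0$, it gives an input, depending continuously on $\xi_0$, that steers $\xi_0$ to zero in unit time with $|\xi|+|u_a|\le c|\xi_0|$.

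In every family, switch to these inputs after the linear feedback has acted for a large time $t_1\ge1$, and then rest at the origin. Each family now has finite occupation mass, since time at the origin is not counted. In Step 1, replace the density requirement by the requirement that the $j$th occupation mass be at most $2^{-j}$. The resulting weight is full and finite.

Step 2 is unchanged. By (14), the final maneuver of the local family adds $O(e^{-2\alpha t_1})$ to $\operatorname{tr}S$. Thus (13) holds for small $\delta$ and large $t_1$. ∎

*Remark IV.5.* The weighting filters in [5] are stable. For these weights, its generalized plant is therefore stabilizable and detectable at every state-retaining order. Let $E$ collect the exogenous-input columns of the lifted dynamics, and let $D_{21}$ be the feedthrough to the measured error. Since $\|CR^{1/2}\|\le\|h\|$, estimate (11) bounds the optimal synthesis level of [5] by

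$$
c\big(\|R^{-1/2}E\|+\|D_{21}\|\big),
$$

with $c$ independent of the dictionary. It also bounds $\Gamma(V)$ uniformly over these dictionaries, in contrast with Proposition III.7.

## V. Analytical example

The cart–pendulum of [5] is $\dot x_1=x_2$, $\dot x_2=a(x)+b(x_1)u$, $y=x_1$, where

$$
a(x)=\frac{-9.81\sin x_1-x_2/0.9-0.45x_2^2\cos x_1\sin x_1}{1-0.45\cos^2x_1},\qquad b(x_1)=\frac{-0.5\cos x_1}{1-0.45\cos^2x_1}.
$$

Its actuator is $\dot v=-10^4u-200v+10^4u_a$.

### A. The box and Lebesgue measure

The model in [5] uses six odd polynomial lifts and Lebesgue measure on a symmetric box with $|x_1|\le0.75$ and $|x_2|\le0.5$. The vector field is odd. Every even lift therefore satisfies (5) and contributes the uncontrollable eigenvalue (6). Adding $x_1^2$ gives $\lambda=0$, so this one observable already destroys stabilizability.

For $g=x_1^2-\varepsilon x_1x_2$,

$$
\langle Lg,g\rangle=-\varepsilon\int\big(3x_1^2x_2^2+x_1^3a(x)\big)\,d\mu+O(\varepsilon^2).
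$$

The mean of $3x_1^2x_2^2$ over the box is $3/64$. The damping term integrates to zero, and $x_1\sin x_1\ge0.9x_1^2$ on the box. The mean of $x_1^3a$ is thus at most $-9.81\cdot0.9\cdot0.75^4/5<-0.55$. Hence $\lambda>0$ for small $\varepsilon>0$.

Breaking the symmetry does not remove the obstruction. From $x_1=0.75$, $x_2=0.5$, every trajectory leaves the box, so Corollary III.6 applies to every diffuse weight on it. For Lebesgue measure, Proposition III.7 applies with $\eta=x$ and $\bar F=\operatorname{col}(x_2,a(x))$. Thus $\Gamma(V_N)\to\infty$ when $\Sigma_N$ is spanned by the state monomials of degrees $1$ to $N$. These conclusions concern enlargements of the dictionary and do not affect the certificate computed in [5].

### B. An explicit transient weight

Let $\tau=\operatorname{col}(x_1,Lx_1,L^2x_1,L^3x_1)$. This is a diffeomorphism from $\{|x_1|<\pi/2\}$ onto $\{|\tau_1|<\pi/2\}$. It is affine in $v$ and has determinant $b(x_1)^2$.

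Feedback linearization gives $\dot\tau=M\tau$, where we choose a companion matrix $M$ with four distinct eigenvalues of real part $-\omega_0<0$. There is then $P\succ0$ with $M^\top P+PM=-2\omega_0P$. Put $\mathcal E=\tau^\top P\tau$. On $\{|x_1|<\pi/2\}$, define

$$
\Omega=\{\mathcal E\le\varrho\},\qquad d\mu=b(x_1)^2\,\mathcal E^{-s}\,d\xi,\qquad 2<s<3,
$$

where $0<\varrho\,(P^{-1})_{11}<\pi^2/4$. Assumption II.1 holds, and $s<3$ makes the second moment finite.

In the $\tau$ coordinates, $d\mu=\mathcal E^{-s}d\tau$, the flow enters through the boundary, and

$$
\operatorname{div}(\mathcal E^{-s}M\tau)=2(s-2)\omega_0\,\mathcal E^{-s}.
$$

For $\varphi\in\mathcal T$, the closed-loop derivative equals $L\varphi$, since $\varphi$ does not depend on $v$. Integration by parts gives $\sigma_\alpha\ge2\big((s-2)\omega_0-\alpha\big)\mu_z$. By Theorem III.3, every uncontrollable eigenvalue of every dictionary satisfies

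$$
\operatorname{Re}\lambda\le-(s-2)\omega_0 .
$$

The linearization has relative degree four, so it is controllable and observable. Theorem IV.4 therefore gives, on the same region, a finite full weight and one output-feedback controller for all state-retaining dictionaries. Both constructions also apply at the upright equilibrium after shifting $x_1$ by $\pi$.

## VI. Conclusion

For diffuse weights, stabilizability of all Galerkin models is equivalent to a density inequality. Solvability of that inequality among all weights is equivalent to a steering property of the nonlinear plant, with no loss in the decay rate. Under the hypotheses of Theorem IV.4, the weight can also secure detectability and a common controller.

The results have several limitations. We do not know whether diffuseness can be dropped from Theorem III.3, and the weight constructed in Theorem III.5 need not be diffuse or full. The conditions for detectability are sufficient only. The weight in Theorem IV.4 concentrates its second moment near the equilibrium, which may enlarge the uniform residual elsewhere.

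Finally, the common controller is proved to stabilize the Galerkin models. A regional guarantee for the nonlinear closed loop still requires the residual bounds and containment test of [5]. The regularity conditions for Riccati synthesis must also be checked separately.

## Appendix A. Proof of inequality (7)

Let $m_2=\int|\xi|^2d\mu$, and let $\mathcal V$ be a closed ball containing every section $\Omega_z$. For $j\ge1$, define

$$
\ell_j(\xi)=(|\xi|^2-1/j)_++j\operatorname{dist}(\xi,\Omega),\qquad U_j(t,z_0)=\inf\int_0^te^{2\alpha s}\ell_j(\xi(s))\,ds .
$$

The infimum is over measurable $v(\cdot)$ with values in $\mathcal V$, where $\dot z=F(z,v)$ and $z(0)=z_0$. No state constraint is imposed.

*An estimate for fixed $j$.* By Gronwall's inequality, $U=U_j$ is locally Lipschitz. It is nonnegative and nondecreasing in $t$. Fix $t_1>0$. Since $\ell_j$ vanishes near the origin, the choice $v=0$ shows that $U=0$ on $[0,t_1+1]\times\mathbb B_\delta(0)$ for some $\delta>0$.

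Holding $v\in\mathcal V$ constant for a time $r$ gives

$$
U(t+r,z_0)\le\int_0^re^{2\alpha s}\ell_j\,ds+e^{2\alpha r}U(t,z(r)).
$$

Hence, at every point of differentiability and for all $v\in\mathcal V$,

$$
\partial_tU\le D_zU\,F(z,v)+2\alpha U+\ell_j(z,v).
$$

Mollify $U$ in $(t,z)$ at a scale $\varepsilon<\min\{1,\delta/2\}$. The maps $F$ and $\ell_j$ are locally Lipschitz, and $\ell_j\le|\xi|^2$ on $\Omega$. On $[\varepsilon,t_1]\times\Omega$, we obtain

$$
\partial_tU^\varepsilon\le LU^\varepsilon+2\alpha U^\varepsilon+|\xi|^2+c\varepsilon\,\mathbf 1_{\{|z|\ge\delta/2\}}.
$$

No error term is needed for $|z|<\delta/2$, where $U^\varepsilon=0$. After truncation outside $\mathcal Z$, each $U^\varepsilon(t,\cdot)$ belongs to $\mathcal T$. Both $\mu$ and $\sigma_\alpha$ are finite on $\{|z|\ge\delta/2\}$.

Integrate against $d\mu\,dt$, use (4), and let $\varepsilon\to0$. Since $U\ge0$ and $U(0,\cdot)=0$,

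$$
\int_0^{t_1}\!\!\int U(t,\cdot)\,d\sigma_\alpha\,dt\le t_1m_2 .
$$

For $t_1>j$, the left side is at least $(t_1-j)\int U(j,\cdot)\,d\sigma_\alpha$. Letting $t_1\to\infty$ yields

$$
\int U_j(j,\cdot)\,d\sigma_\alpha\le m_2. \tag{15}
$$

*Passage to the limit.* The numbers $U_j(j,z_0)$ increase to a limit $U_\infty(z_0)\le J_\alpha(z_0)$. Suppose this limit is finite, and choose trajectories $(z_j,v_j)$ within $1/j$ of the infimum. Along a subsequence, $z_j\to z$ locally uniformly and $v_j\rightharpoonup v$ in $L^2_{\rm loc}$. The penalty lets us also arrange that $\operatorname{dist}(\xi_j(t),\Omega)\to0$ for almost every $t$.

The form of $F$ gives $\dot z=F(z,v)$. By compactness of $\Omega$, $\operatorname{dist}(v_j(t),\Omega_{z(t)})\to0$ almost everywhere. Mazur's lemma and convexity of the sections then give $v(t)\in\Omega_{z(t)}$, so the limit is admissible. The same argument shows that the initial points of admissible trajectories form a closed set.

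Finally, $\ell_j\ge|\xi|^2-1/j$. Weak lower semicontinuity on each finite interval gives $J_\alpha(z_0)\le U_\infty(z_0)$. Thus $U_\infty=J_\alpha$, and monotone convergence in (15) proves (7). ∎

## Appendix B. Proof of Proposition III.7

Truncate $\bar F$ far from $\mathcal Y$ and the given segment, so that its flow $\Psi_t$ is complete. Write $\bar Lg=Dg\,\bar F$. Let $t_1$ be the duration of the segment. If the orbit is periodic, reduce $t_1$ below the period. The segment is then an embedded arc and has a flow box.

Since $\dim\eta\ge2$, we can choose $2m+1$ nonzero smooth functions $\psi_i\ge0$, compactly supported in $\operatorname{int}\mathcal Y$, with two properties. The tubes $\bigcup_{0\le t\le t_1}\Psi_t(\operatorname{supp}\psi_i)$ are disjoint and avoid the origin. Each set $\Psi_{t_1}(\operatorname{supp}\psi_i)$ lies outside $\mathcal Y$.

For $\lambda>0$, define the lifts

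$$
g_i=\int_0^{t_1}e^{\lambda t}\,\psi_i\circ\Psi_{-t}\,dt .
$$

Integration by parts gives $(\bar L-\lambda)g_i=\psi_i$ on $\mathcal Y$. Wherever $\psi_i>0$, the function $g_i$ increases to infinity with $\lambda$. Given $\varepsilon>0$, we may therefore fix $\lambda$ such that $\|\psi_i\|\le\varepsilon\|g_i\|$ for all $i$.

Choose a nonzero combination $g$ of the $g_i$ such that $(L-\bar L)g$ is orthogonal to the $2m$ coordinates of $u$ and $v$. By the definition of $\bar F$, it is also orthogonal to all lifts depending only on $\eta$. It is thus orthogonal to every Galerkin space $W_N$. Writing $\Pi_N$ for the projection onto $W_N$ and using the disjoint supports, we obtain

$$
\|\Pi_N(L-\lambda)g\|\le\|(\bar L-\lambda)g\|\le\varepsilon\|g\| .
$$

By density, for all large $N$ there is a nonzero $\tilde g=a^\top Z\in\Sigma_N$ with $\|\Pi_N(L-\lambda)\tilde g\|\le2\varepsilon\|\tilde g\|$. In matrix form,

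$$
a^\top B=0,\qquad|a^\top(\lambda I-A)R^{1/2}|\le2\varepsilon|a^\top R^{1/2}| .
$$

For any stabilizing controller, $a^\top B=0$ implies $a^\top(sI-A)T(s)=a^\top$. Evaluation at $s=\lambda$ gives $\|R^{-1/2}T(\lambda)R^{1/2}\|\ge1/(2\varepsilon)$. By the maximum principle, $\Gamma(V_N)\ge1/(2\varepsilon)$ for all large $N$. Since $\varepsilon$ was arbitrary, the result follows. ∎
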